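# A Short Regret Analysis for Linear Submodular Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear submodular bandits model a recommender that must learn a user's interests while showing her diversified lists. Yue and Guestrin proved that their algorithm, LSBGreedy, has regret $\tilde{\mathcal O}(d\sqrt{TL})$ in this setting. We give a short, self-contained proof of their theorem, for the same algorithm and with no loss in the constants. Apart from the classical greedy recursion, it rests on one lemma, proved by expanding two squares. This lemma controls the estimation error, the cost of exploration and the reward noise. The only probabilistic result we quote is the maximal inequality for nonnegative supermartingales.

## 1 Introduction

A recommender system usually shows several articles at once, and hears back only about those it shows. It must therefore avoid redundancy within each list while it explores the user's interests. Yue and Guestrin [18] formalized this task as the *linear submodular bandits problem*, and bounded the regret of an optimistic greedy algorithm. A proof of such a bound faces two challenges.

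**Challenge 1: greedy selection from estimates.** The algorithm is greedy for scores that need not come from any submodular function. The analysis in [18] introduces a separate benchmark and regret for each slot, and then relates these to the regret of the whole list.

**Challenge 2: adaptive, batched feedback.** The confidence intervals must be valid for adaptively chosen features. They must also shrink, although the model is refitted only once per list. In [18], validity is imported from a self-normalized inequality [1], whose proof integrates a family of supermartingales against a Gaussian measure. Shrinkage is a separate argument, based on a determinant inequality for updates of rank up to $L$.

We meet the first challenge by running the greedy recursion on the scores themselves, so that no error terms arise. We meet the second by following one scalar through the slots: the cumulative *leverage* of the selected features. It bounds both the squared estimation error and the total squared width of the intervals. The resulting proof takes about a page, including the concentration argument. It uses no slot-wise regret, no Gaussian mixture, no split of the error into bias and noise, and no batched determinant inequality. Its ingredients have precedents, which we credit in Section 5.

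## 2 Submodular Coverage Models

Let $F_1,\dots,F_d$ be known monotone submodular functions on sets of articles, with $F_i(\emptyset)=0$. The value $F_i(A)$ measures the coverage of topic $i$ by $A$. The user has an unknown preference vector $w^*\in\mathbb R^d_+$ with $\|w^*\|\le S$. Her utility
$$f(A)=\sum_{i=1}^d w_i^*F_i(A)$$
is then monotone and submodular as well.

**Linear Gains.** Let $\Delta(a|A)$ be the vector with coordinates $F_i(A\cup\{a\})-F_i(A)$. The gain from adding $a$ to $A$ is
$$f(a|A):=f(A\cup\{a\})-f(A)=(w^*)^\top\Delta(a|A).$$

**Normalization.** We assume $\|\Delta(a|A)\|\le1$. This convention is not listed in the theorem of [18], but it is used in the proof of Lemma 5 there and in the final determinant estimate. Appendix A.3 shows that the explicit bound of [18] holds even without it.

We write $\|x\|_M^2=x^\top Mx$, and $\preceq$ for the positive semidefinite order.

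## 3 Problem Formulation

Round $t=1,2,\dots$ has three steps.

- A finite pool $\mathcal A_t$ of at least $L$ articles arrives. It may depend on the past.
- The learner shows a list $A_t=(a_t^{(1)},\dots,a_t^{(L)})$ of distinct articles from the pool. We write $A_t^{(1:\ell)}$ for its first $\ell$ entries.
- Whichever list is shown, slot $\ell$ returns a reward $r_t^{(\ell)}\in[0,1]$ with conditional mean $f(a_t^{(\ell)}|A_t^{(1:\ell-1)})$.

The conditioning is on the earlier rounds, the current pool and list, and the rewards of slots $1,\dots,\ell-1$. The independent rewards of [18] are a special case.

Let $A_t^*$ maximize $f$ among subsets of $\mathcal A_t$ of size at most $L$. The *greedy regret* is
$$\mathrm{Reg}_G(T)=\Big(1-\frac1e\Big)\sum_{t=1}^Tf(A_t^*)-\sum_{t=1}^T\sum_{\ell=1}^Lr_t^{(\ell)}.$$

## 4 Algorithm and Main Result

LSBGreedy fits a ridge regression to past feedback, and then fills the list greedily using optimistic scores. Write $\Delta_t^{(\ell)}=\Delta(a_t^{(\ell)}|A_t^{(1:\ell-1)})$.

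> **Algorithm 1** LSBGreedy [18], round $t$, with parameters $\lambda$ and $\alpha_t$
>
> 1. Set $M_t=\lambda I+\sum_{\tau<t}\sum_{\ell}\Delta_\tau^{(\ell)}(\Delta_\tau^{(\ell)})^\top$ and $w_t=M_t^{-1}\sum_{\tau<t}\sum_\ell r_\tau^{(\ell)}\Delta_\tau^{(\ell)}$.
> 2. Define the score $U_t(a|A)=w_t^\top\Delta(a|A)+\alpha_t\|\Delta(a|A)\|_{M_t^{-1}}$.
> 3. For $\ell=1,\dots,L$, let $a_t^{(\ell)}$ maximize $U_t(a|A_t^{(1:\ell-1)})$ over $a\in\mathcal A_t\setminus A_t^{(1:\ell-1)}$.
> 4. Show $A_t$ and observe its $L$ rewards.

**Theorem 1.** *Let $\delta\in(0,1)$, $\lambda=L$ and*
$$\alpha_t=\sqrt{\log\det(M_t/\lambda)+2\log(2/\delta)}+S\sqrt\lambda. \tag{1}$$
*With probability at least $1-\delta$, LSBGreedy satisfies, for all $T\ge1$ simultaneously,*
$$\mathrm{Reg}_G(T)\le\alpha_T\sqrt{8TL\log\det(M_{T+1}/\lambda)}+\sqrt{2(1+TL)\log\Big(\frac{\sqrt{1+TL}}{\delta/2}\Big)}. \tag{2}$$
*For $L\le d$, the right side is $\mathcal O\big(Sd\sqrt{TL}\log(TL/\delta)\big)$.*

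Formula (1) is the parameter of [18, Eq. (8)] with its logarithm expanded. Theorem 1 of [18] has $\log\det M_{T+1}$ in place of $\log\det(M_{T+1}/\lambda)$, so it follows from (2) because $\lambda\ge1$. In both statements the $\mathcal O$ form is to be read with $S\ge1$ and $TL\ge2$. Inequality (2) needs neither restriction.

Appendix A contains the complete proof.

## 5 Related Work

**Submodular Bandits.** The closest analysis is that of [18], whose slot-wise reduction builds on online submodular maximization [12]. Later work treats knapsack constraints [17], kernel models [4] and intersections of constraints [13]. The last of these also quotes its confidence intervals, and sums their widths in a separate step. Our Lemma 1 is the recursion of Nemhauser, Wolsey and Fisher [8], applied to upper bounds on the gains. We keep from [18] the observation that the reward noise is a one-dimensional case of the estimation problem.

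**Confidence Sets.** The radius (1) is due to Abbasi-Yadkori, Pál and Szepesvári [1], who derived it by the method of mixtures. One-step recursions for the squared least squares error go back to Lai and Wei [7]. Dani, Hayes and Kakade [5] combined such a recursion with Freedman's inequality, and obtained a larger radius. We reach (1) by keeping a negative square in the recursion, which pays exactly for Hoeffding's exponential moment bound [6].

Summed over time, our inequality (5) is essentially the regret bound of the Vovk–Azoury–Warmuth forecaster [16, 2] run on the noise. Deriving tail bounds from regret bounds is an established technique [11], and Chen, Qian, Rakhlin and Zhivotovskiy [3] apply it to self-normalized martingales. We claim no novelty for this technique. We carry it out in a single step, with no forecaster, and absorb the regularization bias into the initial condition. We then reuse its leverage term to bound the cost of exploration.

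**Batched Feedback.** The usual bound on the widths goes through $\det(I+XX^\top)\ge1+\operatorname{tr}(XX^\top)$ for the feature matrix $X$ of a whole round, suitably rescaled [18, 10]. This step was misstated as an identity in [10] and corrected in [9]. We avoid it by comparing the algorithm's matrix with one that is updated after every slot. A similar comparison serves for rarely updated policies in [1]. The separate treatment of large updates in Appendix A.3 follows an idea used in [14].

## 6 Discussion of Limitations

**Bounded Rewards.** Lemma 2 uses the boundedness of the noise, which is part of the model of [18]. The method of mixtures also covers unbounded sub-Gaussian noise, and our argument as written does not.

**Regularization.** The comparison of matrices relies on $\lambda\ge L$. We do not analyze the more aggressive parameters used in the experiments of [18].

## 7 Conclusion

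The regret bound for LSBGreedy reduces to two facts. Optimistic greedy scores add up to at least a $1-1/e$ fraction of the optimum. Cumulative leverage both certifies that the scores are optimistic and limits their total excess over the true gains.

## A Theoretical Analysis

The argument has two phases.

- Appendix A.1 shows that optimistic scores add up to at least the benchmark.
- Appendix A.2 shows that the scores are optimistic, and bounds their excess over the rewards.

We quote Ville's inequality [15]: a nonnegative supermartingale $(W_n)$ with $W_0=1$ satisfies $P(\exists n:W_n\ge c)\le1/c$ for every $c>0$. This is Markov's inequality for the process stopped when it first reaches $c$.

### A.1 Reduction to the Sum of Scores

**Lemma 1.** *Fix a round $t$ and write $B_\ell=A_t^{(1:\ell)}$. If $u_\ell\ge f(a|B_{\ell-1})$ for all $1\le\ell\le L$ and $a\in\mathcal A_t\setminus B_{\ell-1}$, then $u_1+\dots+u_L\ge(1-1/e)f(A_t^*)$.*

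*Proof.* Let $z_\ell=f(A_t^*)-u_1-\dots-u_\ell$. The hypothesis gives $u_k\ge f(B_k)-f(B_{k-1})\ge0$ for every $k$. Together with monotonicity and submodularity, this yields
$$z_{\ell-1}\le f(A_t^*)-f(B_{\ell-1})\le\sum_{a\in A_t^*\setminus B_{\ell-1}}f(a|B_{\ell-1})\le Lu_\ell .$$
Hence $z_\ell=z_{\ell-1}-u_\ell\le(1-1/L)z_{\ell-1}$, and so $z_L\le f(A_t^*)/e$. □

### A.2 Bounding the Sum of Scores

**Lemma 2.** *Let $(\mathcal F_n)_{n\ge0}$ be a filtration. For $n\ge1$, let $x_n\in\mathbb R^d$ be $\mathcal F_{n-1}$-measurable, and let $\eta_n\in[-1,1]$ be $\mathcal F_n$-measurable with $\mathbf E[\eta_n|\mathcal F_{n-1}]=0$. Fix $\lambda>0$ and $s_0\in\mathbb R^d$, and set*
$$V_n=\lambda I+\sum_{k\le n}x_kx_k^\top,\qquad s_n=s_0+\sum_{k\le n}\eta_kx_k,\qquad Z_n=\|s_n\|^2_{V_n^{-1}}.$$
*Define the leverage $h_n=\|x_n\|^2_{V_n^{-1}}$, and let $H_n=h_1+\dots+h_n$. Then*

*(a) $H_n\le\log\det(V_n/\lambda)$ for all $n$;*

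*(b) with probability at least $1-\delta/2$, we have $Z_n\le Z_0+H_n+2\log(2/\delta)$ for all $n$.*

*Proof.* Part (a) follows by multiplying the inequalities
$$\frac{\det V_{n-1}}{\det V_n}=\det(I-V_n^{-1}x_nx_n^\top)=1-h_n\le e^{-h_n}. \tag{3}$$

For (b), put $y=V_n^{-1}s_{n-1}$ and $g=x_n^\top y$, which are $\mathcal F_{n-1}$-measurable. Then $s_n=V_ny+\eta_nx_n$ and $s_{n-1}=V_{n-1}y+gx_n$. Expanding the two squares gives
$$Z_n=\|y\|_{V_n}^2+2\eta_ng+\eta_n^2h_n,\qquad Z_{n-1}\ge\|y\|^2_{V_{n-1}}+2g^2=\|y\|_{V_n}^2+g^2, \tag{4}$$
where we dropped the nonnegative term $g^2\|x_n\|^2_{V_{n-1}^{-1}}$. Subtracting, and using $\eta_n^2\le1$,
$$Z_n-Z_{n-1}-h_n\le2\eta_ng-g^2. \tag{5}$$
By convexity $e^{\eta_ng}\le\cosh g+\eta_n\sinh g$, so $\mathbf E[e^{\eta_ng}|\mathcal F_{n-1}]\le\cosh g\le e^{g^2/2}$. Thus (5) makes $W_n=\exp\big((Z_n-Z_0-H_n)/2\big)$ a supermartingale with $W_0=1$. Apply Ville's inequality with $c=2/\delta$. □

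*Proof of Theorem 1.* Give slot $\ell$ of round $t$ the index $n=(t-1)L+\ell$. Let $x_n$, $u_n$ and $r_n$ be the feature vector, score and reward of the article placed there, and let $\eta_n=r_n-(w^*)^\top x_n$. Let $\mathcal F_{n-1}$ be the history just before $r_n$ is revealed. The hypotheses of Lemma 2 then hold, and we apply it twice.

First take $s_0=-\lambda w^*$. At $n=(t-1)L$ we have $V_n=M_t$ and $s_n=M_t(w_t-w^*)$. The lemma gives, for all $t$,
$$\|w_t-w^*\|_{M_t}^2\le\lambda S^2+\log\det(M_t/\lambda)+2\log(2/\delta)\le\alpha_t^2. \tag{6}$$
Next take the same noise in dimension one, with constant feature $1$, regularizer $1$ and initial value $0$. The lemma gives, for all $N$,
$$\Big(\sum_{n\le N}\eta_n\Big)^2\le(1+N)\big(\log(1+N)+2\log(2/\delta)\big). \tag{7}$$
With probability at least $1-\delta$, both (6) and (7) hold, and we work on this event. Below, $V_n$, $h_n$ and $H_n$ refer to the first application.

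By (6) and Cauchy–Schwarz, every score satisfies
$$0\le U_t(a|A)-f(a|A)\le2\alpha_t\|\Delta(a|A)\|_{M_t^{-1}}. \tag{8}$$
The algorithm selects the largest score, so by the left inequality Lemma 1 applies in every round.

If slot $n$ belongs to round $t\le T$, then $V_n\preceq M_t+LI\preceq2M_t$, because the features have norm at most $1$ and $\lambda=L$. Hence $\|x_n\|^2_{M_t^{-1}}\le2h_n$. Since $\alpha_t\le\alpha_T$, the right inequality in (8) gives
$$u_n-(w^*)^\top x_n\le\alpha_T\sqrt{8h_n}. \tag{9}$$
Put $N=TL$. Lemma 1, then (9), then Cauchy–Schwarz yield
$$\mathrm{Reg}_G(T)\le\sum_{n\le N}(u_n-r_n)\le\sum_{n\le N}\big(\alpha_T\sqrt{8h_n}-\eta_n\big)\le\alpha_T\sqrt{8NH_N}+\Big|\sum_{n\le N}\eta_n\Big|.$$
Lemma 2(a) and (7) turn this into (2).

For the rate, let $\Lambda=\log(2TL/\delta)$. Since $M_{T+1}/\lambda\preceq(1+T)I$, we have $\log\det(M_{T+1}/\lambda)\le d\Lambda$. For $L\le d$, the right side of (2) is therefore at most
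$$\big(\sqrt{3\Lambda}+S\big)\,d\sqrt{8TL\Lambda}+\sqrt{6TL\Lambda}=\mathcal O\big(Sd\sqrt{TL}\log(TL/\delta)\big).\qquad\square$$

### A.3 Dropping the Normalization

This subsection is not needed for Theorem 1. It shows that the explicit inequality of [18] is also true as literally stated there, with no bound on the features.

**Proposition 1.** *Let $L\le d$, and keep the parameters of Theorem 1. Without the assumption $\|\Delta(a|A)\|\le1$, inequality (2) holds with $\log\det M_{T+1}$ in place of $\log\det(M_{T+1}/\lambda)$, for all $T$, with probability at least $1-\delta$.*

*Proof.* The proof of (2) used the normalization only to obtain $V_n\preceq2M_t$. So we may again assume (6), (7) and (8). For $t\le T$, set
$$\rho_t=\max\{0,\,(1-1/e)f(A_t^*)-f(A_t)\},\qquad G_t=\log\frac{\det M_{t+1}}{\det M_t}.$$
Then $\mathrm{Reg}_G(T)\le\sum_t\rho_t+|\sum_{n\le TL}\eta_n|$. Also $\rho_t\le L$, since mean rewards lie in $[0,1]$.

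If $M_{t+1}\preceq2M_t$, then (9) holds throughout round $t$. By (3), the leverages of that round sum to at most $G_t$. Lemma 1 and Cauchy–Schwarz then give
$$\rho_t^2\le8L\alpha_T^2G_t. \tag{10}$$

Call the other rounds *large*. In a large round, all eigenvalues of $M_t^{-1/2}M_{t+1}M_t^{-1/2}$ are at least $1$ and one exceeds $2$, so $G_t>\log2$.

- If $L=1$, large rounds also satisfy (10), because $\rho_t\le1$ and $\alpha_T^2\ge2\log2$.
- If $L\ge2$, let $K$ count the large rounds up to $T$. Then $K\log2\le\log\det(M_T/\lambda)+\log2\le\alpha_T^2$. Their contribution to $\sum_t\rho_t^2$ is at most $KL^2\le\alpha_T^2Ld/\log2\le8L\alpha_T^2\,d\log L$.

In both cases,
$$\sum_{t\le T}\rho_t^2\le8L\alpha_T^2\Big(d\log L+\sum_{t\le T}G_t\Big)=8L\alpha_T^2\log\det M_{T+1}.$$
Cauchy–Schwarz over the rounds and (7) complete the proof. □
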